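# BEST POSSIBLE COMPONENTWISE BOUNDS FOR SOLUTIONS OF SPARSE MONOTONE LINEAR COMPLEMENTARITY PROBLEMS AND LINEAR PROGRAMS, UP TO CONSTANTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $M$ be positive semidefinite and couple each index to at most $\Delta$ others. Let $(\hat z,\hat w)$, with $\hat w>0$, be feasible for the problem $w=Mz+q\ge0$, $z\ge0$, $z^Tw=0$. Mangasarian bounded every solution $(\bar z,\bar w)$ in terms of the whole gap $\hat z^T\hat w$. We determine how much of that gap can reach a single component $o$:

$$\bar z_o\hat w_o+\hat z_o\bar w_o\le 8\sum_{i\in C_o}\hat z_i\hat w_i .$$

The set $C_o$ is computed by a simple deletion algorithm from the feasible point and from bounds on the off-diagonal entries of $M$. For every choice of these data the inequality is best possible, up to an absolute factor and a factor depending only on $\Delta$ in the entry bounds.

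Critical dimensions follow. Suppose that the data and the feasible point are bounded, that $\hat w$ is bounded away from zero, and that only nearby points of a $D$-dimensional grid are coupled. Then all solutions obey an $\infty$-norm bound independent of the problem size when $D\le2$, and when $D\le3$ for symmetric $M$. Both statements fail in the next dimension, the first already for linear programs. We also characterize all families of sparsity patterns of bounded degree for which such bounds hold.

## 1. Introduction

We consider the linear complementarity problem

$$w=Mz+q\ge0,\qquad z\ge0,\qquad z^Tw=0, \tag{1.1}$$

where the $n\times n$ matrix $M$ is positive semidefinite but need not be symmetric. A pair satisfying all the conditions but the last is called feasible. Mangasarian [11] asked what a feasible point $(\hat z,\hat w)$ reveals about the solutions before any of them is computed. He showed that, for a feasible problem, the solution set is bounded exactly when some feasible point has $\hat w>0$. His basic inequality is

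$$\sum_{i=1}^n(\bar z_i\hat w_i+\hat z_i\bar w_i)\le\hat z^T\hat w \tag{1.2}$$

for every solution $(\bar z,\bar w)$.

When $\hat z_i$ and $\hat w_i$ are of order one, (1.2) says that the average component of $\bar z$ is $O(1)$. About any particular component it gives only $O(n)$. Thus it leaves open whether one activity or one price in a large sparse model can grow merely because the model is large.

Theorem 2.3 settles this question. It replaces the whole gap by eight times the gap on a computable set of indices. For any given feasible point with $\hat w>0$, sparsity pattern and entry bounds, it also constructs a problem that nearly attains the new bound. The loss is an absolute factor in the bound and a factor depending only on the maximum degree in the entry bounds (Corollary 2.7).

The answer depends on the geometry of the sparsity pattern. Let the indices be the points of a cubical grid of dimension $D$ and arbitrary size. Let $M$ couple only nearest neighbors, with off-diagonal entries at most $K$ in magnitude, and let $\hat z=\hat w=(1,\dots,1)^T$ be feasible. Corollary 3.2 gives the following values for the supremum of $\|\bar z\|_\infty$, for fixed $D$ and large $K$.

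| | $D=1$ | $D=2$ | $D=3$ | $D\ge4$ |
|---|---|---|---|---|
| positive semidefinite $M$; also linear programs | $\Theta(K)$ | $\exp\Theta(K^{1/2})$ | $\infty$ | $\infty$ |
| symmetric positive semidefinite $M$ | $\Theta(K^{1/2})$ | $\Theta(K^2)$ | $\exp\Theta(K^{1/3})$ | $\infty$ |

In the cases marked $\infty$, a single component can be as large as $n/16$, so (1.2) is of the right order. Theorem 3.3 gives a necessary and sufficient condition for size-independent bounds on any family of graphs of bounded degree. The same condition decides whether a small residual can be reached in every component from nearby data alone. Section 4 states the results for linear programs.

Inequality (1.2) quantifies the boundedness theorems of Williams [19]. It was extended to nonlinear problems by Mangasarian and McLinden [12], and bounds of this kind are standard for Lagrange multipliers [15]. All of these involve the whole gap. Bounds in the $\infty$-norm are known for P-matrices [13, 3], a class that excludes linear programs. Size-independent estimates on graphs are known for well-conditioned linear systems [5], strongly convex network problems [16], and nonlinear programs with uniform second-order and linear independence conditions [18]. Local algorithms are known for packing and covering programs [9]. We assume no definiteness, nondegeneracy, uniqueness or sign pattern.

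The proofs rest on a transport interpretation of (1.2). Index $i$ supplies at most $\hat z_i\hat w_i$, and the matrix moves this supply along the edges of its graph. Moving an amount $f$ across one edge uses up about $f^{1/2}$, or $f^{2/3}$ if $M$ is symmetric. This leads to the concave-cost networks of Gilbert [6] and to branched transport [20, 2], where the critical exponent $1-1/D$ is well known. We know of no earlier connection between that subject and solution bounds. Other borrowed techniques are credited where they are used.

We write $e$ for a vector of ones, and $g(S)=\sum_{i\in S}g_i$ for a vector $g$ and an index set $S$. Absolute values, minima and positive parts of vectors are taken componentwise. A tree is identified with its vertex set when convenient. In a rooted tree $T$, the branch $T_v$ consists of $v$ and its descendants, and $\pi(v)$ is the parent of $v$. The numerical constants below are large, and we have not tried to reduce them.

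## 2. Bounds for Single Components of Solutions

Fix $\hat z\ge0$ and $\hat w>0$. Let $G$ be a graph on $\{1,\dots,n\}$ with degrees at most $\Delta$, where $\Delta\ge1$. Each edge carries a number $\kappa_{ij}=\kappa_{ji}>0$. Fix $p\in\{1,2\}$ and put

$$\sigma=\frac1{p+1},\qquad \alpha=1-\sigma=p\sigma .$$

Problem (1.1) **conforms** to these data if $M$ is positive semidefinite, $M$ is symmetric in case $p=2$, $\hat w=M\hat z+q$, and for $i\ne j$

$$|M_{ij}|\le\kappa_{ij}\hat w_i\hat w_j\ \text{ if $ij$ is an edge},\qquad M_{ij}=0\ \text{ otherwise}. \tag{2.1}$$

A conforming problem is feasible, and therefore solvable (see [11]). Let $g$ be any vector with $g_i\ge\hat z_i\hat w_i$ for all $i$. For a solution $(\bar z,\bar w)$ put

$$h_i=\bar z_i\hat w_i+\hat z_i\bar w_i,\qquad E_i=h_i+g_i .$$

Our starting point is a weighted form of (1.2). For $p=2$ it uses the localization formula familiar from Schrödinger operators [4].

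**2.1 Lemma** For every solution of a conforming problem and every $\psi\ge0$,

$$\sum_i\psi_i^p(h_i-g_i)\le\sum_{\text{edges }ij}\kappa_{ij}E_iE_j|\psi_i-\psi_j|^p. \tag{2.2}$$

**Proof** Let $u=\bar z-\hat z$. Then $u_i(Mu)_i=\hat z_i\hat w_i-h_i$ and $\hat w_i|u_i|\le E_i$. Hence the left side of (2.2) is at most

$$Q=-\sum_{i,j}\psi_i^pM_{ij}u_iu_j,$$

and $|M_{ij}u_iu_j|\le\kappa_{ij}E_iE_j$ on edges.

Let $p=1$. The sum $\sum_{i,j}\min(\psi_i,\psi_j)M_{ij}u_iu_j$ is nonnegative, being the integral over $t>0$ of the quadratic form of the principal submatrix on $\{i:\psi_i>t\}$. Add it to $Q$. The diagonal terms cancel, and each edge leaves one term whose coefficient has magnitude $|\psi_i-\psi_j|$.

Let $p=2$. Add the nonnegative sum $\sum_{i,j}\psi_i\psi_jM_{ij}u_iu_j$ to $Q$. By symmetry the result is $-\sum_{\text{edges}}(\psi_i-\psi_j)^2M_{ij}u_iu_j$. □

Give edge $ij$ the length $\kappa_{ij}^{-\sigma}$. Let $d$ be the shortest path distance and $B(x,r)$ the closed ball. Fix an index $o$. For a set $X$ containing $o$ and for $x\in X$, define

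$$W_X(x)=\int_0^{d(x,o)}g\big(X\cap B(x,r)\big)^{-\sigma}\,dr. \tag{2.3}$$

Thus $W_X(o)=0$. For $x\ne o$ we have $W_X(x)=\infty$ if $g_x=0$ or $d(x,o)=\infty$.

For $\lambda>0$, call $X$ **$\lambda$-stable** if $W_X(x)\le\lambda$ for all $x\in X$. Enlarging $X$ cannot increase $W_X(x)$, so there is a largest $\lambda$-stable set. We call it the **core** $C_o(\lambda)$. It is found by a deletion procedure of the kind used in cost sharing [14].

**2.2 Algorithm** (Computation of $C_o(\lambda)$)

Step 0: Set $X=\{1,\dots,n\}$.

Step 1: If $W_X(x)\le\lambda$ for all $x\in X$, return $X$.

Step 2: Delete one $x$ with $W_X(x)>\lambda$ and go to Step 1.

No member of a stable set is ever deleted, so the output is the core. The integrand in (2.3) is a step function. Hence the algorithm needs only polynomially many arithmetic operations, comparisons, and square or cube roots.

**2.3 Theorem**

(a) Every solution of every conforming problem satisfies

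$$\bar z_o\hat w_o+\hat z_o\bar w_o\le 8\,g\big(C_o(8000\Delta)\big).$$

(b) Let $g_i=\hat z_i\hat w_i$ for all $i$, and suppose that $C_o(1/2500)\ne\{o\}$. Then there is a conforming problem $(M,q)$ all of whose solutions satisfy

$$\bar z_o\hat w_o\ge\tfrac1{16}\,g\big(C_o(1/2500)\big).$$

The same inequality holds for all solutions of $(M,q')$ whenever $|q'-q|\le\hat w/2$. Moreover $M_{ii}\le\hat w_i^2\sum_j\kappa_{ij}$, the sum being over the neighbors of $i$, and $M$ is skew-symmetric if $p=1$.

We need three lemmas about trees. For a tree $T\subset G$ rooted at $o$ and a vector $\mu\ge0$, define the transport cost

$$c_\mu(T)=\sum_{v\in T\setminus\{o\}}\kappa_v^{-\sigma}\mu(T_v)^\alpha,\qquad\text{where }\kappa_v=\kappa_{v\pi(v)}.$$

The first lemma extracts a cheap tree from a solution. It applies ball growing [10] in a metric that depends on the solution, in the spirit of Agmon's estimates [1].

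**2.4 Lemma** For every solution of a conforming problem there is a tree $T$ rooted at $o$ with

$$h_o\le4g(T),\qquad c_g(T)\le28\Delta\,g(T).$$

**Proof** Define

$$\ell_{ij}=\big(4\Delta\kappa_{ij}\max(E_i,E_j)\big)^{-1/p}\in(0,\infty].$$

Let $d'(v)$ be the distance from $o$ to $v$ for the lengths $\ell$, using only edges with $\ell_{ij}\le1$. Put $S_r=\{v:d'(v)\le r\}$. These sets eventually stop growing, so there is a least integer $R\ge1$ with $E(S_R)\le2E(S_{R-1})$. Let $T$ be a shortest path tree for $d'$ spanning $S_R$.

Take $\psi_v=\min\{1,(R-d'(v))_+\}$. Then $|\psi_i-\psi_j|\le\min(1,\ell_{ij})$ on every edge of $G$. Each term on the right of (2.2) is therefore at most $\min(E_i,E_j)/(4\Delta)$, and it vanishes unless the edge meets $S_R$. It follows that

$$E(S_{R-1})\le\sum_i\psi_i^pE_i\le2g(T)+\tfrac14E(S_R)\le2g(T)+\tfrac12E(S_{R-1}).$$

So $h_o\le E(S_{R-1})\le4g(T)$. By the choice of $R$,

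$$E(S_r)\le8\cdot2^{r-R}g(T)\qquad(1\le r\le R).$$

Fix such an $r$, let $v$ range over $S_r\setminus S_{r-1}$, and write $\ell_v=\ell_{v\pi(v)}$. On any path from the root, the edges belonging to these $v$ have total $\ell$-length at most 2. Hence $\sum_vg(T_v)\ell_v\le2g(T)$. Also $\sum_v\max(E_v,E_{\pi(v)})\le\Delta E(S_r)$. Hölder's inequality gives

$$\sum_v\kappa_v^{-\sigma}g(T_v)^\alpha=\sum_v\big(g(T_v)\ell_v\big)^\alpha\big(4\Delta\max(E_v,E_{\pi(v)})\big)^\sigma\le2^\alpha\big(32\Delta^22^{r-R}\big)^\sigma g(T).$$

Sum over $r$, and note that $2^\alpha(32\Delta^2)^\sigma/(1-2^{-\sigma})\le28\Delta$ for both values of $p$. □

The second lemma says that most of a cheap tree survives Algorithm 2.2. It is a summability estimate in the sense of [17].

**2.5 Lemma** For every tree $T$ rooted at $o$ and every $\lambda>0$,

$$\lambda\,g\big(T\setminus C_o(\lambda)\big)\le135\,c_g(T).$$

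**Proof** Let $Y$ be the set of deleted vertices $x\in T$ with $g_x>0$. For $x\in Y$, let $V_x(r)$ be the $g$-mass of the points of $Y\cap B(x,r)$ deleted no earlier than $x$. Let $t_x\ge d(x,o)$ be the length of the tree path from $x$ to $o$. The deletion rule gives

$$\lambda g(Y)\le5\sum_{x\in Y}g_x\int_0^{t_x}V_x(5t)^{-\sigma}dt. \tag{2.4}$$

If $Z\subset Y$ has diameter at most $r$, list it in reverse order of deletion. Each $V_x(r)$ is at least the corresponding partial sum of masses, so

$$\sum_{x\in Z}g_xV_x(r)^{-\sigma}\le\int_0^{g(Z)}y^{-\sigma}dy\le2g(Z)^\alpha. \tag{2.5}$$

Say that the edge $v\pi(v)$ has class $j\in\mathbb Z$ if $2^j\le g(T_v)<2^{j+1}$. An edge has at most one child edge of its own class. Thus each class splits into maximal chains directed toward the root. A path to the root meets the classes in increasing order and uses at most one chain of each.

Fix a chain $P$ of class $j$ and length $L$, and put $s=2^j$. Let $Y_P$ consist of the $x\in Y$ whose path uses an edge of $P$, so that $g(Y_P)<2s$. Let $a_x$ be the length of that path before it reaches $P$. The sum in (2.4) is at most $\sum_PI_P$, where

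$$I_P=\sum_{x\in Y_P}g_x\int_{a_x}^{a_x+L}V_x(5t)^{-\sigma}dt.$$

Points with $a_x\le L$ contribute only for $t\le2L$. For fixed $t$, cut $P$ into at most $2L/t$ pieces of length at most $t$. Group the points with $a_x\le t$ by the piece at which they enter $P$. Each group has diameter at most $3t$. By (2.5) and concavity, these points contribute at most

$$\int_0^{2L}2(2L/t)^\sigma(2s)^\alpha dt\le13Ls^\alpha.$$

The other points fall into the sets $Z_k=\{x\in Y_P:2^kL<a_x\le2^{k+1}L\}$, $k\ge0$. The set $Z_k$ has diameter at most $5\cdot2^kL$, so by (2.5) it contributes at most $2Lg(Z_k)^\alpha$. Apply the inequality

$$y^\alpha\le\eta^\alpha+\eta^{-\sigma}y\qquad(y\ge0,\ \eta>0) \tag{2.6}$$

with $y=g(Z_k)$ and $\eta=s2^{-k(p+1)}$, and sum over $k$. Altogether,

$$I_P\le17Ls^\alpha+2s^{-\sigma}\sum_{x\in Y_P}g_xa_x.$$

Summed over all chains, the first terms give at most $17c_g(T)$. An edge $v\pi(v)$ counts toward $a_x$ only if $x\in T_v$ and $2^j>g(T_v)$. Since

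$$\sum_{j:\,2^j>g(T_v)}2^{-j\sigma}\le5g(T_v)^{-\sigma},$$

the second terms give at most $10c_g(T)$. Now use (2.4). □

The third lemma builds a cheap tree on a stable set. It uses random sampling as in [7].

**2.6 Lemma** Let $X$ be $\lambda$-stable. Let $\mu=g$ on $X\setminus\{o\}$ and $\mu=0$ elsewhere. Then some tree $T\supset X$ rooted at $o$ has $c_\mu(T)\le14\lambda\mu(X)$.

**Proof** Give the points $x\in X\setminus\{o\}$ independent exponential random variables $\xi_x$ with rates $g_x$. For $j\in\mathbb Z$ put

$$s_j=3^{j(p+1)},\qquad N_j=\{o\}\cup\{x:\xi_x\le1/s_j\},\qquad\rho_j(x)=d(x,N_{j+1}).$$

Almost surely $N_j=X$ for all small $j$ and $N_j=\{o\}$ for all large $j$. Start with mass $\mu_x$ at $x$. At stage $j$, move all the mass $f_y$ located at $y\in N_j$ along a shortest path to a nearest point of $N_{j+1}$. Charge $\rho_j(y)f_y^\alpha$ for this move.

Let $\delta_j(x)$ be the distance traveled at stage $j$ by the mass that started at $x$. By (2.6), the total charge is at most

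$$\sum_j3^{-j}s_j\sum_{y\in N_j}\rho_j(y)+\sum_x\mu_x\sum_j3^{-j}\delta_j(x).$$

We have $\rho_j(y)=0$ if $y\in N_{j+1}$. Given $y\notin N_{j+1}$, the event $y\in N_j$ has probability at most $\mu_y/s_j$ and is independent of $\rho_j(y)$. Also $\delta_j(x)\le\rho_j(x)+\sum_{i<j}\delta_i(x)$, which gives

$$\sum_j3^{-j}\delta_j(x)\le2\sum_j3^{-j}\rho_j(x).$$

The expected charge is therefore at most $3\sum_x\mu_x\sum_j3^{-j}\,\mathbb E\rho_j(x)$. Now

$$\mathbb E\rho_j(x)=\int_0^{d(x,o)}\exp\big(-g(X\cap B(x,r))/s_{j+1}\big)\,dr.$$

Comparison on the intervals $[3^{-j-2},3^{-j-1}]$ shows that, for $V>0$,

$$\sum_j3^{-j}\exp(-V/s_{j+1})\le\frac92\int_0^\infty\exp(-Vy^{p+1})\,dy\le\frac92V^{-\sigma}.$$

Hence some outcome has charge at most $14\sum_x\mu_xW_X(x)\le14\lambda\mu(X)$.

Superpose its moves. This gives a nonnegative flow $f$ on the oriented edges of $G$, with supplies $\mu$ and sink $o$. By subadditivity, its cost $\sum\kappa_{ij}^{-\sigma}f_{ij}^\alpha$ is at most the charge. The cost is concave and nondecreasing, so some extreme point of the flow polyhedron costs no more. The support of an extreme flow is a forest. As $o$ is the only sink, the support is a tree containing $X$, and the flow on $v\pi(v)$ is $\mu(T_v)$. □

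**Proof of Theorem 2.3** (a) Take $T$ from Lemma 2.4. Since $135\cdot28/8000<1/2$, Lemma 2.5 gives $g(C_o(8000\Delta))\ge g(T)/2\ge h_o/8$.

(b) *The tree.* Let $X=C_o(1/2500)$, and let $\mu$ be as in Lemma 2.6. Among the trees rooted at $o$ that maximize $\mu(T)-80c_\mu(T)$, choose one with fewest vertices. By Lemma 2.6,

$$m:=\mu(T)\ge\mu(X)/2>0.$$

For $v\in T\setminus\{o\}$ put $m_v=\mu(T_v)$ and $c_v=\kappa_v^{-\sigma}m_v^\alpha$. Let $\tau_v$ be the largest $c_x$ over $x=v$ and the children of $v$. Removing a branch strictly lowers the maximized quantity, so

$$\sum_{x\in T_v}c_x<\frac{m_v}{80},\qquad\text{and hence}\qquad\sum_{x\in T_v}\tau_x<\frac{m_v}{40}. \tag{2.7}$$

In particular $m_v$ and $c_v$ are positive.

*The matrix.* Call $v\in T\setminus\{o\}$ a source if $\tau_v\le g_v$, and a relay otherwise. Put

$$(u_v,y_v)=\begin{cases}(-\hat z_v,\ \mu_v/2)&\text{for a source,}\\ (\tau_v/\hat w_v,\ -\tau_v/2)&\text{for a relay.}\end{cases}$$

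In both cases $\hat w_v|u_v|\ge\tau_v$ and $\mu_v/2-\tau_v\le y_v\le\mu_v/2$. Define

$$f'_v=\sum_{x\in T_v}\big(y_x-(p-1)c_x\big),\qquad f_v=f'_v+(p-1)c_v.$$

By (2.7), $37m_v/80\le f'_v\le f_v\le m_v/2$. Let $\Pi\ge37m/80$ be the sum of $f'_v$ over the children of $o$, and put $u_o=\Pi/(2\hat w_o)$. Then $\hat w_i|u_i|\ge c_v$ at both ends $i$ of every edge $v\pi(v)$.

Let $N$ be the sum, over $v\in T\setminus\{o\}$, of the following blocks, placed in rows and columns $(v,\pi(v))$:

$$\begin{pmatrix}0&f_v\\-f_v&0\end{pmatrix}\quad(p=1),\qquad\frac1{c_v}\begin{pmatrix}f_v\\-f'_v\end{pmatrix}\begin{pmatrix}f_v&-f'_v\end{pmatrix}\quad(p=2).$$

Each block is positive semidefinite and has row sums $f_v$ and $-f'_v$. Its entries have magnitude at most $m_v^p/c_v^{p-1}=\kappa_vc_v^2$.

Put $M_{ij}=N_{ij}/(u_iu_j)$ for $i,j\in T$, and $M_{ij}=0$ otherwise. Put $q=\hat w-M\hat z$. This problem conforms and satisfies the stated diagonal bound, and $M$ is skew-symmetric if $p=1$.

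Set $u_i=-\hat z_i$ outside $T$. The row sums of $N$ give $u_v(Mu)_v=y_v$ and $u_o(Mu)_o=-\Pi$. Therefore $(Mu)_o=-2\hat w_o$, and $-\hat w_i/2\le(Mu)_i\le0$ for $i\ne o$, with equality on the left at relays.

*The solutions.* Let $|q'-q|\le\hat w/2$. Put $z'=\hat z+u\ge0$ and $w'=Mz'+q'$. Then $w'_o\le-\hat w_o/2$, and $w'_i\ge0$ for $i\ne o$. Apart from $o$, only relays have $z'_v>0$, and at a relay $z'_vw'_v\le g_v+\tau_v\le2\tau_v$.

For any solution $(\bar z,\bar w)$ of $(M,q')$, positive semidefiniteness gives

$$(z'-\bar z)^Tw'\ge(z'-\bar z)^T\bar w\ge0.$$

Consequently

$$(z'_o-\bar z_o)|w'_o|\le\sum_{i\ne o}z'_iw'_i\le\frac m{20}.$$

So $(z'_o-\bar z_o)\hat w_o\le m/10$, and

$$\bar z_o\hat w_o\ge g_o+\frac{37m}{160}-\frac m{10}\ge g_o+\frac m8\ge\frac{g(X)}{16}.\qquad\square$$

**2.7 Corollary** Let $g_i=\hat z_i\hat w_i$ for all $i$. Let $H_o(\kappa)$ be the supremum of $h_o$ over all solutions of all conforming problems, that is, the best bound these data allow. Then

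$$H_o(\kappa)\le8\,g\big(C_o(8000\Delta)\big)\le128\,H_o(t\kappa),\qquad t=(2\cdot10^7\Delta)^{p+1}.$$

**Proof** The first inequality is Theorem 2.3(a). Replacing $\kappa$ by $t\kappa$ divides (2.3) by $t^\sigma$. Hence the displayed core is the core at level $1/2500$ for $t\kappa$. If it differs from $\{o\}$, apply Theorem 2.3(b). Otherwise take $M=0$, for which $h_o=g_o$. □

**2.8 Remark** Theorem 2.3(a) also holds for the nonlinear problem $w=F(z)\ge0$, $z\ge0$, $z^Tw=0$, with $\hat w=F(\hat z)>0$. It suffices that $F$ have a continuous Jacobian which, throughout the nonnegative orthant, is positive semidefinite, satisfies (2.1), and is symmetric if $p=2$. Indeed, the average $M$ of the Jacobian over the segment from $\hat z$ to $\bar z$ defines a conforming linear problem with the same solution $(\bar z,\bar w)$.

## 3. Bounds Independent of the Size of the Problem

In this section distances and balls refer to unit edge lengths. Let $U_o(\lambda)$ be the core for $g=e$ and $\kappa_{ij}=1$. It is the largest set $X\ni o$ such that

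$$\sum_{r=0}^{d(x,o)-1}|X\cap B(x,r)|^{-\sigma}\le\lambda\qquad\text{for all }x\in X. \tag{3.1}$$

For constant data $g=\gamma e$ and $\kappa_{ij}=\kappa$, with $\gamma,\kappa>0$, we have

$$C_o(\lambda)=U_o\big(\lambda(\gamma\kappa)^\sigma\big). \tag{3.2}$$

**3.1 Theorem** Let (1.1) conform to data with $\kappa_{ij}=\kappa$ and $\hat z_i\hat w_i\le\gamma$. Suppose that $|B(x,r)|\le\beta(r+1)^D$ for all $x$ and all integers $r\ge0$, where $D>0$. Put

$$\theta=1-\frac D{p+1},\qquad t=8000\Delta(\beta\gamma\kappa)^\sigma.$$

Then, whatever the value of $n$, every solution satisfies

$$\max_ih_i\le\begin{cases}8\beta\gamma(1+\theta t)^{D/\theta}&\text{if }D<p+1,\\ 8\beta\gamma\exp(Dt)&\text{if }D=p+1.\end{cases}$$

**Proof** Let $R$ be the largest distance from $o$ to a point of $C_o(8000\Delta)$. By (3.1) and (3.2),

$$\int_1^{R+1}r^{\theta-1}dr\le\sum_{r=1}^Rr^{-D\sigma}\le t.$$

So $R+1\le(1+\theta t)^{1/\theta}$ if $\theta>0$, and $R+1\le\exp t$ if $\theta=0$. The core has at most $\beta(R+1)^D$ points. Apply Theorem 2.3(a). □

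**3.2 Corollary** Fix an integer $D\ge1$. Consider all conforming problems on the nearest-neighbor grids $\{1,\dots,s\}^D$, $s\ge2$, with $\hat z=\hat w=e$ and $\kappa_{ij}=K$. As $K\to\infty$, the supremum of $\|\bar z\|_\infty$ is

$$\Theta\big(K^{D/(p+1-D)}\big)\ \text{ if }D<p+1,\qquad\exp\Theta\big(K^{1/(p+1)}\big)\ \text{ if }D=p+1.$$

If $D>p+1$, there is a $K$ such that each of these grids carries a problem all of whose solutions have $\|\bar z\|_\infty\ge n/16$, where $n=s^D$. For $p=1$ all the lower bounds are attained with skew-symmetric $M$.

**Proof** The upper bounds follow from Theorem 3.1. For $r\le D(s-1)$, the ball $B(x,r)$ contains a cube with $\lfloor r/D\rfloor+1\ge(r+1)/D$ points on a side. Hence $C_o(1/2500)$ is the whole grid whenever

$$D^{D\sigma}\sum_{r=1}^{Ds}r^{\theta-1}\le K^\sigma/2500.$$

This permits $s$ of order $K^{\sigma/\theta}$ if $\theta>0$, and $\log s$ of order $K^\sigma$ if $\theta=0$. If $\theta<0$, it permits every $s$ once $K$ is large enough. Theorem 2.3(b) then gives $\bar z_o\ge s^D/16$. □

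We turn to an arbitrary family $\mathcal G$ of finite graphs with degrees at most $\Delta$. For $K\ge1$, let $\mathcal P(K)$ consist of the problems (1.1) on graphs $G\in\mathcal G$ such that:

- $M$ is positive semidefinite, and symmetric if $p=2$;
- the off-diagonal entries of $M$ are supported on $G$, and all entries are at most $K$ in magnitude;
- some feasible point has $\hat z\le e\le\hat w\le Ke$.

An **$\varepsilon$-solution** is a vector $z$ with $\|\min(z,Mz+q)\|_\infty\le\varepsilon$. A **rule of radius $r$** determines each $z_i$ from $G$, $i$, and the rows of $(M,q)$ indexed by $B(i,r)$.

**3.3 Theorem** The following are equivalent.

(i) For each $K$, the solutions of the problems in $\mathcal P(K)$ have uniformly bounded $\infty$-norm.

(ii) For each $\lambda$, the sizes $|U_o(\lambda)|$ are bounded over all $G\in\mathcal G$ and all $o$.

(iii) For each $K$ and $\varepsilon>0$, some rule of finite radius gives an $\varepsilon$-solution of every problem in $\mathcal P(K)$.

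**Proof** (ii)⇒(i). Apply Theorem 2.3(a) and (3.2) with $\gamma=\kappa=K$.

(i)⇒(ii). Given $\lambda$, choose $\kappa\ge1$ with $\kappa^\sigma\ge2500\lambda$, and put $K=\Delta\kappa$. Suppose that $U_o(\lambda)\ne\{o\}$. Theorem 2.3(b), with $\hat z=\hat w=e$, gives a problem $(M,q)\in\mathcal P(K)$ with $\bar z_o\ge|U_o(\lambda)|/16$.

(iii)⇒(ii). Take the same problem, and define $\varepsilon$ by $((\Delta+1)K+1)\varepsilon=1/2$. Let $z$ be the output of a rule of radius $r$ as in (iii), and put $\rho=\min(z,Mz+q)$. Then $z-\rho$ solves the problem with $q'=q+(M-I)\rho$, and $|q'-q|\le e/2$. By Theorem 2.3(b),

$$z_o\ge|U_o(\lambda)|/16-1.$$

Let $S=B(o,r+1)$. Let $\tilde M$ agree with $M$ on $S\times S$ and vanish elsewhere, and put $\tilde q=e-\tilde Me$. This problem is in $\mathcal P(K)$ and has the same rows on $B(o,r)$, so the rule returns the same $z_o$ for it. Correct its output as above. On $S$ we obtain an exact solution of a problem of order $|S|$ in which $e$ is feasible with slacks in $[1/2,3/2]$. So (1.2) gives $z_o\le3|S|+1$. Hence

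$$|U_o(\lambda)|\le48|B(o,r+1)|+32, \tag{3.3}$$

and the right side is bounded in terms of $\Delta$ and $r$.

(ii)⇒(iii). Let $V(r)$ be the largest size of a ball of radius $r$ in the family. We first show that $\log V(r)=o(r)$.

Otherwise there are $a>0$ and balls of arbitrarily large radius $r$ with $|B(o,r)|\ge\exp(2ar)$. Choose $R\le r$ to maximize $|B(o,R)|\exp(-aR)$, and let $T$ be a breadth-first tree spanning $B(o,R)$. Then $|T|\ge\exp(ar)$. At depth $j$ there are at most $|T|\exp(-a(R-j))$ vertices, and their branches are disjoint. Hölder's inequality gives

$$c_e(T)\le|T|/(1-\exp(-a\sigma)).$$

By Lemma 2.5, $|U_o(\lambda)|\ge|T|/2$ for a $\lambda$ depending only on $a$ and $p$. This contradicts (ii).

Now let $H\ge1$ be the bound in (i) for $\mathcal P(K+1)$. Assume $\varepsilon\le1$, and put

$$\delta=\frac{\varepsilon}{2H},\qquad\Lambda=(\Delta+1)(K+1),\qquad F(z)=(M+\delta I)z+q.$$

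The regularized problem belongs to $\mathcal P(K+1)$. Its solution $z^*$ therefore has $\|z^*\|_\infty\le H$, and is an $\varepsilon/2$-solution of the original problem.

The map $F$ is $\Lambda$-Lipschitz in both the 2-norm and the $\infty$-norm. Consider the extragradient step [8]

$$y=\big(z-F(z)/(2\Lambda)\big)_+,\qquad z^+=\big(z-F(y)/(2\Lambda)\big)_+.$$

The standard estimate for this step is

$$\|z^+-z^*\|_2^2\le\|z-z^*\|_2^2-\tfrac34\|z-y\|_2^2-\Lambda^{-1}F(y)^T(y-z^*).$$

Since $F(y)^T(y-z^*)\ge\delta\|y-z^*\|_2^2$, the right side is at most $\big(1-\frac{3\delta}{8\Lambda}\big)\|z-z^*\|_2^2$.

Take $t$ steps from $z^0=0$. This is a rule of radius $2t$. The value $z^t_i$ is unchanged if $z^0$ is replaced by $z^*$ outside $B(i,2t)$. Applying the contraction to that starting point gives

$$|z_i^t-z_i^*|\le H\sqrt{V(2t)}\,\exp\Big(-\frac{3\delta t}{16\Lambda}\Big). \tag{3.4}$$

For some $t$ independent of the problem, this is at most $\varepsilon/(2\Lambda)$. Then $z^t$ is an $\varepsilon$-solution. □

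**3.4 Remark** Under the growth condition of Theorem 3.1 with $D\le p+1$, inequality (3.4) shows that $O(\varepsilon^{-1}\log(2/\varepsilon))$ matrix-vector products suffice on $\mathcal P(K)$, with a constant independent of $n$. On grids with $D>p+1$, inequality (3.3) shows that for some fixed $K$ and $\varepsilon$ every rule needs radius $\Omega(n^{1/D})$. This is the order of the diameter.

**3.5 Remark** Theorem 3.1 also gives existence for infinite problems. Suppose that $G$ is countably infinite, that the hypotheses hold with $D\le p+1$, and that $\inf_i\hat w_i>0$. Positive semidefiniteness here refers to all finite principal submatrices.

Solve the problem on an increasing sequence of finite sets exhausting $G$, with $z=\hat z$ outside each set. The restriction of $(\hat z,\hat w)$ is feasible each time, so the solutions are uniformly bounded. Each row has finitely many nonzero entries. Hence a pointwise subsequential limit is a bounded solution of the infinite problem.

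**3.6 Example** Consider the minimization of $\frac12\|Ax-b\|_2^2+\|x\|_1$. Splitting $x$ into positive and negative parts gives a symmetric positive semidefinite problem (1.1) with slacks $e\pm A^T(Ax-b)$.

Suppose that the entries of $A^TA$ are at most $K$ in magnitude, and that its graph satisfies $|B(i,r)|\le\beta(r+1)^3$. This is the case for local blurring of a three-dimensional image. Suppose also that some $\hat x$ has

$$\|\hat x\|_\infty\le K,\qquad\|A^T(A\hat x-b)\|_\infty\le\tfrac12.$$

By Theorem 3.1, every minimizer is bounded in the $\infty$-norm in terms of $K$ and $\beta$ alone. No rank or incoherence condition on $A$ is needed.

## 4. Bounds for Single Components of Solutions of Linear Programs

Consider the dual pair

$$\min\ c^Tx\quad\text{s.t.}\quad y=Ax-b\ge0,\ x\ge0, \tag{4.1a}$$

$$\max\ b^Tu\quad\text{s.t.}\quad v=c-A^Tu\ge0,\ u\ge0. \tag{4.1b}$$

Let $(\hat x,\hat y)$ and $(\hat u,\hat v)$ be feasible, with $\hat y>0$ and $\hat v>0$. Let $G$ be the bipartite graph that joins row $i$ to column $j$ when $A_{ij}\ne0$, and let $\Delta\ge1$ bound its degrees. Form the cores with $p=1$ and

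$$g_j=\hat x_j\hat v_j,\qquad g_i=\hat u_i\hat y_i,\qquad\kappa_{ij}=\frac{|A_{ij}|}{\hat y_i\hat v_j}.$$

The total mass of $g$ is the duality gap $c^T\hat x-b^T\hat u$.

**4.1 Theorem**

(a) For each column $j$ and each row $i$, all optimal solutions satisfy

$$\bar x_j\hat v_j+\hat x_j\bar v_j\le8g\big(C_j(8000\Delta)\big),\qquad\bar u_i\hat y_i+\hat u_i\bar y_i\le8g\big(C_i(8000\Delta)\big).$$

(b) Suppose that $C_j(1/2500)\ne\{j\}$. Then there is a pair (4.1), with a matrix $A'$ satisfying $|A'|\le|A|$ entrywise, for which $(\hat x,\hat y)$ and $(\hat u,\hat v)$ are again feasible and every optimal $\bar x$ has

$$\bar x_j\hat v_j\ge g\big(C_j(1/2500)\big)/16.$$

The corresponding statement holds for rows.

(c) Place the rows and columns at points of $\mathbb Z^2$, at most $\nu$ at each point. Suppose that $A_{ij}\ne0$ only when the two positions differ by at most 1 in the $\infty$-norm. Suppose also that $|A_{ij}|\le K$, $(\hat x,\hat u)\le e$ and $e\le(\hat y,\hat v)\le Ke$. Then all optimal solutions satisfy

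$$\|(\bar x,\bar u)\|_\infty\le\exp\big(C\nu^{3/2}K\big),$$

where $C$ is an absolute constant.

(d) With $\mathbb Z^3$ in place of $\mathbb Z^2$, no bound depending only on $\nu$ and $K$ holds. For $\nu=1$, a fixed $K$, and every $n=s^3$ with $s\ge2$, there is such a program, with $n$ rows and columns in all, in which one variable is at least $n/16$ in every optimal solution.

**Proof** The optimal pairs of (4.1) are the solutions of (1.1) with

$$M=\begin{pmatrix}0&-A^T\\A&0\end{pmatrix},\qquad q=\begin{pmatrix}c\\-b\end{pmatrix}.$$

Conversely, every skew-symmetric matrix supported on a bipartite graph has this form. Parts (a) and (b) thus follow from Theorem 2.3. Part (c) is Theorem 3.1 with $D=2$, $\Delta=9\nu$, $\beta=4\nu$ and $\gamma=\kappa=K$. Part (d) follows from the construction in Corollary 3.2, since the grid is bipartite; take the side containing $o$ as the columns. □

## 5. Conclusion

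For positive semidefinite problems of bounded degree, we have found, up to constants, the best bound on a single solution component that follows from a feasible point with $\hat w>0$ and bounds on the off-diagonal entries. The bound is computed without solving the problem. Its extremal examples are linear programs on trees and, in the symmetric case, convex quadratic programs on trees.

With bounded data and uniform strict feasibility, Mangasarian's bound on the average component improves to a size-independent bound on every component for locally coupled problems in one or two dimensions. For symmetric problems it does so in three dimensions as well. In higher dimensions a fixed fraction of the whole gap can be concentrated in one variable.
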